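# HOW THE DESIGN DETERMINES THE CONVERGENCE RATE OF RELAXED PROJECTION PURSUIT REGRESSION

Claude

*Autonomous unpublished manuscript*

Jones's $O(1/\sqrt n)$ bound for relaxed projection pursuit regression holds for every absolutely continuous design. We show that the true rate depends strongly on the design. With independent Gaussian predictors, the error on band-limited targets falls faster than any power of $n$. If one predictor is replaced by a Student variable, the convergence exponent is exactly $1/2$ on every nonzero function in Jones's class. For compactly supported Hölder targets of order $s$ on $\mathbb R^d$ and design densities in $L_q$, the worst-case exponent is $\min\{1/2,\ s/(d-1),\ sq/d\}$.

*Key words and phrases.* Projection pursuit, relaxed greedy algorithm, saturation, Krein condition, concentration function.

## 1. Introduction.

We study how the speed of greedy ridge approximation depends on the distribution of the predictors. Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$, whose law $P$ (the *design*) has a density $p$. Let $f\in H=L_2(P)$ be a known regression function. The relaxed projection pursuit regression (relaxed PPR) of Jones [12] sets $f_0=0$ and

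$$f_{n+1}=(1-\alpha_n)f_n+g_{n+1},\tag{1}$$

where $\alpha_n\in[0,1]$ and the ridge function $g_{n+1}$ minimize $e_{n+1}=\|f-f_{n+1}\|_P$. The *exponent* of the sequence is the supremum of the $\beta$ with $e_n=O(n^{-\beta})$.

Let $\mathcal J$ be the class of nonzero $f$ such that both $f$ and its Fourier transform $\hat f$ are Lebesgue integrable. Jones proved that $e_n=O(1/\sqrt n)$ for every $f\in\mathcal J$ and every $p$. Using periodic targets that change with $n$, he showed that his bound is sharp to within a logarithm. His upper bound compares each step with a step along a sinusoid, so it makes no use of the freedom to fit an arbitrary profile. For which designs does that freedom make the algorithm faster? We find two obstacles, heavy tails and poles of the density. Either one acts even when it carries arbitrarily little mass.

EXAMPLE. (a) Let $f\in\mathcal J$ have a compactly supported Fourier transform. If the predictors are independent standard Gaussians, the exponent is infinite. If one of them is replaced by a Student variable, with any number of degrees of freedom, the exponent is $1/2$. In fact it is then $1/2$ for *every* member of $\mathcal J$.

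(b) Let $P$ be uniform on a ball $U$. Move a small fraction of the mass to a distant cluster with density proportional to $|x-x_0|^{-D}$, where $d-1<D<d$. For $0<s<(d-1)/2$ there is an explicit target of Hölder order $s$, supported in $U$, whose error has exact order $n^{-s/(d-1)}$ before the move and $n^{-s/D}$ after it. The best sum of $n$ ridge functions has error $O(n^{-s/(d-1)})$ in both cases.

The closest earlier result is that of Maiorov, Oskolkov and Temlyakov [15]. For the uniform design on a ball, they showed that the unrelaxed procedure of [10] keeps pace with polynomial approximation, so that its exponent has no ceiling. Jones's bound was extended to arbitrary targets in [2]. Faster rates for orthogonal greedy algorithms with compact dictionaries are in [17], and simultaneous fitting under a Gaussian design is treated in [7].

The lower bounds known to us concern best approximation [1, 14], dictionaries built for the purpose [6, 13], or the existence of some target with arbitrarily slow convergence [3]. Ours hold for the full class of ridge functions and for specified targets, including targets whose best approximations converge much faster.

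Section 2 relates the errors to the total size of the ridge functions used. Sections 3 and 4 treat tails and poles. Section 5 combines them to find the worst-case exponent for densities in $L_q$.

## 2. Preliminaries.

We write $\|\ \|_q$ for Lebesgue norms, $S$ for the unit sphere and $\hat u(\omega)=\int u(x)e^{-i\omega\cdot x}dx$. Positive constants $c,C$ may change from line to line.

A ridge function is an element of $H$ of the form $g(a\cdot x)$ with $a\in S$. The orthogonal projection $Q_a$ onto those with direction $a$ is conditional expectation given $a\cdot X$. For integrable $u$, let $R_au(z)$ be the integral of $u$ over the hyperplane $a\cdot x=z$. Then

$$\widehat{R_au}(\rho)=\hat u(\rho a),\qquad \int g(a\cdot x)u(x)\,dx=\int g(z)R_au(z)\,dz,\tag{2}$$

the latter whenever its left side converges absolutely.

For bounded $\phi$ we have $\|Q_a\phi\|_P^2=\int(R_a(\phi p))^2/R_ap$. This is continuous in $a$, because $a\mapsto R_au$ is continuous into $L_1(\mathbb R)$ and $v^2/w$ is Lipschitz on the cone $|v|\le\|\phi\|_\infty w$. Since the $Q_a$ are contractions, $\|Q_a\phi\|_P$ is continuous on $S\times H$. Hence the minimum in (1) is attained, and the ridge functions form a closed set.

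Let $M(h)$ be the infimum of the $M$ such that $h$ lies in the closed convex hull of the ridge functions of norm at most $M$. Thus $M(\int g_\theta\,d\mu)\le\int\|g_\theta\|_P\,d\mu$ for ridge functions $g_\theta$. By [2, Theorem 2.4 and the remark at (1.15)], relaxed PPR satisfies

$$e_n^2\le\|f-h\|_P^2+4M(h)^2/n\qquad\text{for all }h\in H,\ n\ge1.\tag{3}$$

Our lower bounds apply to a wider class of sequences.

DEFINITION. A sequence of the form (1), with $f_0=0$, arbitrary $\alpha_n\in[0,1]$ and arbitrary ridge functions $g_n$, is *stagewise* if $(f-f_{n+1},f_{n+1}-f_n)_P\ge0$ for every $n$. The target $f$ is *ridge-summable* if it is the sum in $H$ of a series of ridge functions whose norms are summable.

The stagewise condition says that no point of the segment from $f_n$ to $f_{n+1}$ is closer to $f$ than $f_{n+1}$ is. It holds for Jones's relaxed algorithm with any sets $\mathscr P_n$ of ridge functions. It also holds for Friedman–Stuetzle steps along arbitrary directions, including old ones. We do not treat versions that refit many coefficients at once.

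The next lemma uses the mechanism behind the Canon–Cullum lower bound [4] for the Frank–Wolfe method: a line search that converges quickly must take short steps.

LEMMA. *Suppose that $f$ is not a ridge function and that $f_n$ is stagewise with $e_n\to0$. Then, with $C$ independent of $n$,*

$$\sum_{j\le n}\|g_j\|_P\le C\Big(1+\sum_{j=1}^n\frac{e_j}{\sqrt j}\Big).\tag{4}$$

*If $\sum e_j/\sqrt j<\infty$, then $f$ is ridge-summable.*

PROOF. Put $\Delta_j=\|f_{j+1}-f_j\|_P$. The stagewise condition gives $\Delta_j^2\le e_j^2-e_{j+1}^2$. In particular $e_j$ is nonincreasing and $\|f_j\|_P\le2\|f\|_P$. For $N=1,2,4,\dots$, the Cauchy–Schwarz inequality gives

$$\sum_{N\le j<2N}\Delta_j\le\sqrt N\,e_N\le2\sum_{N/2<j\le N}\frac{e_j}{\sqrt j}.$$

Let $\delta>0$ be the distance from $f$ to the ridge functions. Once $e_j\le\delta/2$, we have $\Delta_j=\|g_{j+1}-\alpha_jf_j\|_P\ge\alpha_j\delta/2$, and therefore

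$$\|g_{j+1}\|_P\le(1+4\|f\|_P/\delta)\Delta_j.$$

Summing over $N$ proves (4). Finally,

$$f_n=\sum_{j\le n}w_{j,n}g_j,\qquad w_{j,n}=\prod_{j\le i<n}(1-\alpha_i)\in[0,1].\tag{5}$$

Each $w_{j,n}$ decreases to a limit $w_j$. If $\sum\|g_j\|_P<\infty$, dominated convergence gives $f=\sum w_jg_j$. □

## 3. Convergence results: tails of the design.

Write $x=(x_1,y)$ with $y\in\mathbb R^{d-1}$. We assume that for some nondecreasing $W:[0,\infty)\to[0,\infty)$,

$$\int_1^\infty\frac{W(r)}{r^2}\,dr<\infty,\qquad \operatorname*{ess\,inf}_{x_1\in\mathbb R,\ |y|\le b}e^{W(|x_1|)}p(x)>0\quad\text{for every }b>0.\tag{6}$$

This is a version of Krein's condition for an indeterminate moment problem, imposed along one axis only. It holds for the Student design of Example (a), for multivariate Student laws, and for $p\propto e^{-|x|^\gamma}$ with $0<\gamma<1$. It also holds for every mixture that gives one of these positive weight.

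THEOREM 1. *Assume (6), and let $f\in H\cap L_2(\mathbb R^d)$ be nonzero. Then $f$ is not ridge-summable, and every stagewise sequence satisfies*

$$\sum_{n\ge1}\frac{e_n}{\sqrt n}=\infty.$$

*In particular, relaxed PPR has exponent exactly $1/2$ on every $f\in\mathcal J$.*

Thus for each $\epsilon>0$ we have $e_n\ge n^{-1/2}(\log n)^{-1-\epsilon}$ for infinitely many $n$. We do not know whether the logarithm can be removed.

The proof starts from the fact that a ridge function has its spectrum on a line, which Eldan and Shamir [8] used for a different lower bound. Condition (6) provides bounded functionals on $H$ that tell these lines apart.

PROOF. By the lemma it is enough to show that $f$ is not ridge-summable. The last assertion then follows from Jones's theorem, since members of $\mathcal J$ are bounded and integrable.

*Step 1: a band-limited function with fast decay.* We use Ingham's construction [11]. Choose $1\le r_k\uparrow\infty$ with $\int_{r_k}^\infty W(kr)r^{-2}dr\le2^{-k}$, and put

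$$W^*(r)=\sqrt r+\sum_{k\ge1}W(kr)1\{r\ge r_k\}.$$

This function is nondecreasing, and $\int_1^\infty W^*(r)r^{-2}dr<\infty$. So if $N_j$ is the least even integer not below $W^*(2^{j+1})$, then $\sum2^{-j}N_j<\infty$. Define

$$F(t)=\prod_{j\ge j_0}\Big(\frac{\sin(2^{2-j}t)}{2^{2-j}t}\Big)^{N_j}.$$

This is the characteristic function of a sum of independent uniform variables, and that sum is bounded by $\sum_{j\ge j_0}2^{2-j}N_j$. Hence $F$ is entire, and its spectrum lies in as small a neighborhood of $0$ as we please if $j_0$ is large. On the real line $0\le F\le1$, and $F>0$ almost everywhere.

For $2^j\le|t|<2^{j+1}$ with $j\ge j_0$, the $j$th factor is at most $4^{-N_j}\le e^{-W^*(|t|)}$. Consequently

$$F(t)\le C_K\,e^{-W(K|t|)-\sqrt{|t|}}\qquad\text{for every }K>0.\tag{7}$$

In particular $\hat F$ is continuous and $\hat F(0)>0$.

*Step 2: the functionals.* Write $\omega=(\xi,\eta)\in\mathbb R\times\mathbb R^{d-1}$. The support of $\hat f$ contains a point whose first coordinate $\xi_0$ is nonzero. Take $F$ with spectrum in $[-|\xi_0|/2,|\xi_0|/2]$, and set

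$$v(t)=e^{i\xi_0t}F(t),\qquad \Psi(\tau)=\prod_{i=1}^{d-1}F(\tau_i).$$

For a trigonometric polynomial $T$ in one variable, define

$$u_T(x)=\int_{\mathbb R^{d-1}}T(\tau_1)\Psi(\tau)\,v(x_1+\tau\cdot y)\,d\tau .$$

Its Fourier transform in $x_1$ is

$$\hat v(\xi)\int T(\tau_1)\Psi(\tau)e^{i\xi\tau\cdot y}\,d\tau .$$

The first factor vanishes for $|\xi|<|\xi_0|/2$. The second vanishes when $|\xi y|$ is large, because $T\Psi$ has compact spectrum. So $u_T$ is supported in a cylinder $|y|\le b$, with $b$ depending on $T$.

In that cylinder, either $|x_1+\tau\cdot y|\ge|x_1|/2$ or some $|\tau_i|\ge|x_1|/(2db)$. Apply (7) to $v$ in the first case and to $F(\tau_i)$ in the second. This gives

$$|u_T(x)|\le C_{T,K}(1+|x_1|)^{-2}e^{-W(K|x_1|)}\qquad\text{for every }K>0.$$

Thus $u_T\in L_1\cap L_2$. Taking $K=2$ and using (6), we also get $\int|u_T(x-z)|^2p(x)^{-1}dx<\infty$ for each $z\in\mathbb R^d$. Hence

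$$\Lambda_T(h)=\int h(x)u_T(x-z)\,dx$$

is a bounded linear functional on $H$. Fourier inversion in $y$ gives

$$\hat u_T(\xi,\eta)=(2\pi)^{d-1}|\xi|^{1-d}\,\hat v(\xi)\,\Psi(\eta/\xi)\,T(\eta_1/\xi),\tag{8}$$

with the value $0$ at $\xi=0$.

For $T=1$, this is nonzero almost everywhere on a slab around $\xi=\xi_0$. Since $f$ is real, $|\hat f|$ is even, and so $\hat f(\omega)\hat u_1(-\omega)$ is not zero almost everywhere. That product is the Fourier transform of $\Lambda_1(f)$ regarded as a function of $z$. We may therefore fix $z$ so that $\Lambda_1(f)\ne0$.

Now let $g$ be a ridge function with direction $a$. Put $\sigma=a_2/a_1$ if $a_1\ne0$, and $\sigma=0$ otherwise. By (8), $\hat u_T(\rho a)=T(\sigma)\hat u_1(\rho a)$ for all $\rho$. Hence, by (2),

$$\Lambda_T(g)=T(\sigma)\Lambda_1(g).\tag{9}$$

*Step 3: removing finitely many directions.* Suppose that $f=\sum g_j$ with $\sum\|g_j\|_P<\infty$, and let $\sigma_j$ correspond to $g_j$. Fix $n$ and take

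$$T_N(t)=\prod_{j\le n}\big(1-\cos^{2N}(t-\sigma_j)\big).$$

Then $0\le T_N\le1$, and $T_N(\sigma_j)=0$ for $j\le n$. The continuity of $\Lambda_{T_N}$ and (9) give

$$|\Lambda_{T_N}(f)|\le\|\Lambda_1\|\sum_{j>n}\|g_j\|_P .$$

The right side does not depend on $N$. As $N\to\infty$, $T_N\to1$ off a countable set. By (8), dominated convergence and Plancherel's theorem, $u_{T_N}\to u_1$ in $L_2(\mathbb R^d)$. Therefore $\Lambda_{T_N}(f)\to\Lambda_1(f)$. Letting $n\to\infty$ afterwards yields $\Lambda_1(f)=0$, a contradiction. □

For lighter tails the conclusions are reversed.

THEOREM 2. *Let $f\in\mathcal J$.*

(i) *Suppose that $X$ has all moments and that, for every $a$, the polynomials in $a\cdot x$ are dense in the range of $Q_a$. Then $f$ is ridge-summable.*

*In the remaining parts, suppose that $\hat f$ vanishes for $|\omega|>\Omega$.*

(ii) *If $P$ is standard Gaussian, relaxed PPR has $e_n=O(n^{-\beta})$ for every $\beta$.*

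(iii) *Suppose that $ce^{-C|x|^\gamma}\le p(x)\le Ce^{-c|x|^\gamma}$ with $\gamma\ge1$. Restrict the minimization in (1) to ridge polynomials of degree at most $\epsilon\log(n+1)$, for a suitable $\epsilon=\epsilon(P)>0$. If $\gamma>1$, then $e_n=O(n^{-\beta})$ for every $\beta$. If $\gamma=1$, this holds for any given $\beta$ provided that $\Omega\le\Omega_0(P,\beta)$, where $\Omega_0>0$.*

The sequence in (iii) is stagewise, so Theorem 1 fails for $p\propto e^{-|x|^\gamma}$ as soon as $\gamma\ge1$. Part (ii) adapts the use of orthogonal polynomials in [15].

PROOF. (i) By Fourier inversion, $f=\int\phi_\omega\,d\mu(\omega)$, where $\mu$ is a finite positive measure and $\phi_\omega(x)=\cos(\omega\cdot x+\theta(\omega))$. Let $\phi_{\omega,m}$ be the projection of $\phi_\omega$ onto the polynomials in $\omega\cdot x$ of degree at most $m$. By dominated convergence,

$$\delta_m=\int\|\phi_\omega-\phi_{\omega,m}\|_P\,d\mu\to0.$$

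Choose $0=m_0<m_1<\cdots$ with $\sum\delta_{m_j}<\infty$. Then $f$ is a constant plus the sum of the polynomials $h_j=\int(\phi_{\omega,m_{j+1}}-\phi_{\omega,m_j})\,d\mu$.

The ridge polynomials of degree at most $m_{j+1}$ and norm at most $1$ form a compact subset of a finite-dimensional space. Their convex hull is therefore closed. So $h_j$ is a finite sum of ridge polynomials whose norms total at most $\delta_{m_j}+\delta_{m_{j+1}}$. This proves (i).

(ii) and (iii). The Gaussian satisfies the density bounds of (iii) with $\gamma=2$. Those bounds give $\|\,|x|^k\|_P\le(Ck^{1/\gamma})^k$ for $k\ge1$. We claim that for some integer $B=B(P)\ge2$, every polynomial $h$ of degree at most $m$, $m\ge1$, is a finite sum of ridge polynomials $\phi_i$ of degree at most $m$ with

$$\sum_i\|\phi_i\|_P\le B^m\|h\|_P.\tag{10}$$

Write $h=\sum c_\nu x^\nu$ and $L=m^{1/\gamma}$. On $[-L,L]^d$ we have $p\ge C^{-m}$. Expand $h(Lx)$ in orthonormal product Legendre polynomials on $[-1,1]^d$. The absolute values of the coefficients of each of these sum to at most $C^m$, so

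$$\sum|c_\nu|L^{|\nu|}\le C^m\|h\|_P.$$

For $1\le k\le m$, the polarization identity

$$x_{i_1}\cdots x_{i_k}=\frac1{2^kk!}\sum_{\zeta\in\{-1,1\}^k}\zeta_1\cdots\zeta_k\,(\zeta_1x_{i_1}+\dots+\zeta_kx_{i_k})^k$$

expresses a monomial through ridge polynomials whose norms total at most $(k^k/k!)\|\,|x|^k\|_P\le(CL)^k$. This proves (10).

Let $\Pi_m$ be the projection onto all polynomials of degree at most $m$, and put $E_m=\|f-\Pi_mf\|_P$. The Taylor remainder of $f$ after degree $m$ is at most $\|\hat f\|_1(\Omega|x|)^{m+1}/(m+1)!$. Hence, with $C_1$ depending only on $P$,

$$E_m\le\|\hat f\|_1\big(C_1\Omega\,(m+1)^{1/\gamma-1}\big)^{m+1}.\tag{11}$$

Take $\epsilon=1/(3\log B)$ and $I_m=\{n:B^{3m}\le n+1<B^{3m+3}\}$. In both cases,

$$\|(I-\Pi_m)(f-f_n)\|_P\le E_m\qquad\text{for }n\in I_m.\tag{12}$$

In case (iii) this holds because $f_n$ has degree at most $m$. In case (ii), $Q_a$ commutes with $\Pi_m$, since after a rotation both are diagonal in the Hermite basis. If $a$ is the direction of $g_{n+1}$, then

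$$f-f_{n+1}=(I-Q_a)\big((1-\alpha_n)(f-f_n)+\alpha_nf\big).$$

Because $0\le\alpha_n\le1$, the inequality in (12) follows for all $n$ by induction.

For $n\in I_m$, a step with $\alpha=0$ along any ridge polynomial $\phi$ of degree at most $m$ is admissible. Hence $|(f-f_n,\phi)_P|\le\|\phi\|_P(e_n^2-e_{n+1}^2)^{1/2}$. Apply (10) to $h=\Pi_m(f-f_n)$, and use $\|h\|_P^2=(f-f_n,h)_P$ together with (12). The result is

$$e_n^2\le E_m^2+B^{2m}(e_n^2-e_{n+1}^2),$$

that is, $e_{n+1}^2-E_m^2\le(1-B^{-2m})(e_n^2-E_m^2)$. Since $I_m$ has at least $B^{3m}$ elements,

$$e_n^2\le E_m^2+e^{-B^m}\|f\|_P^2\qquad\text{for }n\in I_{m+1}.$$

Such $n$ are less than $B^{3m+6}$. By (11), $e_n=O(n^{-\beta})$ whenever $C_1\Omega(m+1)^{1/\gamma-1}\le B^{-3\beta}$ for all large $m$. This proves both parts. □

For regular radial designs, the two theorems give an exact alternative. Let $p\propto e^{-W(|x|)}$, where $W\ge0$ is continuous, nondecreasing and convex as a function of $\log r$. Then *every member of $\mathcal J$ is ridge-summable if $\int_1^\infty W(r)r^{-2}dr=\infty$, and none is otherwise.*

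Indeed, if the integral converges, then (6) holds with $W(2r)$ in place of $W(r)$. If it diverges, a classical theorem on weighted approximation [5] says that every continuous compactly supported function on the line is a limit of polynomials in the norm $\sup_t|\phi(t)|e^{-W(|t|)/4}$. Convexity also forces $W(r)/\log r\to\infty$, so $\int e^{W(|x|)/2}dP<\infty$. Hence Theorem 2(i) applies.

## 4. Convergence results: poles of the design.

For rougher targets, the rate depends on how much mass the design can put in a thin slab. Let

$$\kappa_a(\delta)=\sup_zP(z\le a\cdot X\le z+\delta)$$

be the Lévy concentration function of $a\cdot X$. For $d-1\le D\le d$, consider the condition

$$\int_S\kappa_a(\delta)\,da\le C\delta^{d-D},\qquad0<\delta\le1.\tag{13}$$

It always holds with $D=d$, and it holds with $D=d-1$ for bounded densities of bounded support. For $d-1<D<d$ it holds whenever $p(x)\le C|x-x_0|^{-D}$, since then $R_ap(z)\le C|z-a\cdot x_0|^{d-1-D}$.

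For $s>0$, let $C_c^s$ denote the compactly supported functions of Hölder order $s$, taken in Zygmund's sense when $s$ is an integer.

THEOREM 3. (i) *Assume (13) and let $f\in C_c^s$. Relaxed PPR has $e_n=O(n^{-s/D})$ if $s<D/2$, and $e_n=O(n^{-1/2})$ if $s>D/2$.*

(ii) *Let $d-1\le D<d$ and $0<s<D/2$. Suppose that $p\ge c$ on an open ball $U$. If $D>d-1$, suppose also that $p(x)\ge c|x-x_0|^{-D}$ near some point $x_0$, which need not lie in $U$. Then there is an $f\in C_c^s$, supported in $U$, for which every stagewise sequence with $e_n=O(n^{-s/D})$ satisfies $\inf_{n\ge1}n^{s/D}e_n>0$.*

So no stagewise sequence for this target has $e_n=o(n^{-s/D})$. When both parts apply, the error of relaxed PPR lies between two positive multiples of $n^{-s/D}$ for every $n\ge1$.

PROOF. (i) The Littlewood–Paley decomposition gives $f=\sum_{j\ge0}h_j$. Here $h_j$ is real, $\hat h_j$ is smooth and supported in $|\omega|\le2^j$, and $\|h_j\|_\infty+\|h_j\|_2\le C2^{-js}$. Fix $h=h_j$ and $\lambda=2^j$. Fourier inversion in polar coordinates gives the plane wave formula

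$$h(x)=\int_Sg_a(a\cdot x)\,da,\qquad g_a(z)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat h(\rho a)|\rho|^{d-1}e^{i\rho z}\,d\rho.\tag{14}$$

The $g_a$ are real. Plancherel's theorem gives $\|g_a'\|_2\le\lambda\|g_a\|_2$ and

$$\int_S\|g_a\|_2^2\,da\le C\lambda^{d-1}\|h\|_2^2.$$

On an interval $I$ of length $1/\lambda$ we have $\sup_Ig_a^2\le2\lambda\int_Ig_a^2+2\lambda^{-1}\int_I(g_a')^2$. Summing over a partition of the line yields

$$\|g_a(a\cdot x)\|_P^2\le4\lambda\,\kappa_a(1/\lambda)\,\|g_a\|_2^2.$$

By the Cauchy–Schwarz inequality on $S$ and (13), it follows that $M(h_j)\le C2^{j(D/2-s)}$. Applying (3) to $\sum_{j\le J}h_j$ gives

$$e_n\le C2^{-Js}+Cn^{-1/2}\sum_{j\le J}2^{j(D/2-s)}.$$

Taking $2^J$ of order $n^{1/D}$ proves (i).

(ii) Translate so that $x_0=0$; when $D=d-1$ any origin will do. Write $x=(x_1,y)$ and choose a closed ball $U'\subset U$ on which $x_1\ne0$ and $y\ne0$. Let $\chi\not\equiv0$ be a real smooth function supported in $U'$, and define

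$$\Phi(x)=\frac{|y|^2}{x_1^2},\qquad f=\chi\sum_{j\ge1}2^{-js}\cos(2^j\Phi),\qquad u_\lambda=\chi e^{i\lambda\Phi}.$$

The derivatives of order $k$ of the $j$th term are $O(2^{j(k-s)})$, so $f\in C_c^s$. On $U'$,

$$\nabla\Phi\ne0,\qquad x\cdot\nabla\Phi=0,\qquad\det\nabla^2\Phi=-2^d|y|^2x_1^{-2d-2}\ne0.$$

The middle identity says that every tangent hyperplane of a level set of $\Phi$ passes through the pole. A ridge function that correlates with $u_\lambda$ must therefore be large near the pole. Precisely, we shall prove that for all ridge functions $g$ and all $\lambda\ge1$,

$$\Big|\int g\,u_\lambda\,dx\Big|\le C\lambda^{-D/2}\|g\|_P.\tag{15}$$

Fix $a\in S$ and put $R=R_au_\lambda$. All constants below are independent of $a$ and $\lambda$. By (2), an integration by parts, and the identity $x\cdot\nabla\Phi=0$,

$$\hat R(\rho)=\int\chi\,e^{i(\lambda\Phi-\rho a\cdot x)}dx,\qquad \rho\hat R'(\rho)=-\int\operatorname{div}(\chi x)\,e^{i(\lambda\Phi-\rho a\cdot x)}dx.$$

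When $\Phi$ has a nonsingular Hessian, an integral of this form with a fixed smooth compactly supported amplitude is $O(\lambda^{-d/2})$, uniformly in $\rho a$. This is [18, Chapter VIII, Section 3.1], applied to the graph of $\Phi$.

Choose $A$ so that $2/A\le|\nabla\Phi|\le A/2$ on $U'$. For $\lambda/A\le|\rho|\le A\lambda$ we obtain $|\hat R|+\lambda|\hat R'|\le C\lambda^{-d/2}$. For all other $\rho$, the phase has gradient of size at least $c(\lambda+|\rho|)$. Repeated integration by parts then shows that $\hat R$ and $\hat R'$ are $O((\lambda+|\rho|)^{-N})$ for every $N$. By Plancherel's theorem,

$$\int(1+\lambda^2z^2)|R(z)|^2\,dz\le C\lambda^{1-d}.\tag{16}$$

Put $\theta=D-d+1\in[0,1)$. On the support of $R$ we have $R_ap\ge c$, because $p\ge c$ on a neighborhood of $U'$. If $\theta>0$ and $|z|$ is small, integrate $p$ over the part of the hyperplane $a\cdot x=z$ within distance $|z|$ of $za$. This gives $R_ap(z)\ge c|z|^{-\theta}$. So throughout the support of $R$,

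$$1/R_ap(z)\le C|z|^\theta\le C\lambda^{-\theta}(1+\lambda^2z^2).$$

By (16), $\int|R|^2/R_ap\le C\lambda^{-D}$. Now (15) follows from (2) and the Cauchy–Schwarz inequality.

Next let $\lambda$ be a large power of $2$. Expand the cosines in $\int fu_\lambda\,dx$. One term does not oscillate, and every other term has a phase $(\lambda\pm2^j)\Phi$ with $|\lambda\pm2^j|\ge\lambda/2$. Since $\nabla\Phi\ne0$,

$$\int fu_\lambda\,dx=\tfrac12\lambda^{-s}\int\chi^2dx+O(\lambda^{-N})\qquad\text{for every }N.$$

Comparison with (15) shows that $f$ is not a ridge function, as $s<D/2$. Also $|\int(f-f_n)u_\lambda\,dx|\le Ce_n$, because $p\ge c$ on $U'$. Hence, by (5) and (15),

$$c\lambda^{-s}\le e_n+\lambda^{-D/2}\sum_{j\le n}\|g_j\|_P.$$

If $e_n=O(n^{-s/D})$, the lemma bounds the last sum by $C'n^{1/2-s/D}$. Take $\lambda$ between $Kn^{1/D}$ and $2Kn^{1/D}$. Then

$$e_n\ge\big(c(2K)^{-s}-C'K^{-D/2}\big)n^{-s/D},$$

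and the coefficient is positive for a large fixed $K$. □

## 5. Applications to regression and neural networks.

Together, the two obstacles determine the worst-case exponent under an integrability assumption on the design.

COROLLARY. *Let $s>0$ and $1\le q\le\infty$. The infimum of the exponent of relaxed PPR, over all $f\in C_c^s$ and all design densities $p\in L_q(\mathbb R^d)$, equals*

$$\min\Big\{\frac12,\ \frac s{d-1},\ \frac{sq}d\Big\}.$$

PROOF. Esseen's inequality [9] states that $\kappa_a(\delta)\le C\delta\int_{|\rho|\le1/\delta}|\hat p(\rho a)|\,d\rho$. For $q<d/(d-1)$, the Hölder and Hausdorff–Young inequalities then give

$$\int_S\kappa_a(\delta)\,da\le C\delta\int_{|\omega|\le1/\delta}|\hat p(\omega)|\,|\omega|^{1-d}\,d\omega\le C\|p\|_q\,\delta^{d-d/q}.$$

So (13) holds with $D=d/q$. If $q\ge d/(d-1)$, then $p\in L_{q_1}$ for every $1\le q_1<d/(d-1)$, and (13) holds for every $D\in(d-1,d]$. Theorem 3(i), with $s$ lowered slightly if $s=D/2$, shows that the exponent is at least the stated minimum.

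Conversely, Theorem 1 with a Cauchy design gives exponent at most $1/2$. If $s/(d-1)<1/2$, Theorem 3(ii) with a uniform design gives exponent at most $s/(d-1)$. If $sq/d$ is smaller than both other terms, apply Theorem 3(ii) to $p\propto|x|^{-D}1\{|x|\le1\}$ and let $D\uparrow d/q$. □

The critical value $q=d/(d-1)$ is familiar from estimates for the Radon transform [16]. At the other extreme, $q=1$ is Jones's setting of an arbitrary absolutely continuous design, and the exponent is $\min\{1/2,s/d\}$. Sinusoids alone already give this exponent in (3), since $\|\hat h_j\|_1\le C2^{j(d/2-s)}$. So in that generality, free profiles gain nothing in the exponent over trigonometric terms.

These losses come from fitting one term at a time. On a bounded set, an $f\in C_c^s$ is uniformly within $O(m^{-s})$ of a polynomial of degree $m$, which is a sum of $O(m^{d-1})$ ridge functions (see [14]). The best $n$-term error is therefore $O(n^{-s/(d-1)})$ for every design of bounded support, whatever its poles.

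For heavy tails the gap can be larger. If $f$ is a Schwartz function, (14) holds with $h=f$, and $a\mapsto g_a(a\cdot x)$ has $C^k(S)$ norm at most $C_k(1+|x|)^k$. Take a positive cubature rule on $S$ that is exact in degree $m$ and has $O(m^{d-1})$ nodes. By Jackson's theorem, its error in (14) is at most $C_km^{-k}(1+|x|)^k$ for every $k$. Thus for $p\propto e^{-|x|^\gamma}$ with $0<\gamma<1$, simultaneous fitting has infinite exponent on every nonzero Schwartz target, while relaxed PPR has exponent $1/2$.

Finally, a neuron $c\,\varphi(w\cdot x-t)$ in $H$ is a ridge function. Theorems 1 and 3(ii) therefore apply to the relaxed training of networks with one hidden layer, for every activation $\varphi$, even one that changes from stage to stage.

For a bounded sigmoidal $\varphi$ there is a matching upper bound on Schwartz targets. By (14),

$$f(x)=\int_S\int_{\mathbb R}g_a'(z)\,1\{a\cdot x>z\}\,dz\,da.$$

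Here $\sup_a\|g_a'\|_1<\infty$, because the Fourier transform of $g_a'$ and its derivative are square integrable uniformly in $a$. As in [1], the indicators are limits of neurons in $H$. So Jones's theorem gives $e_n=O(1/\sqrt n)$ whenever the training minima exist. Under (6), relaxed training of a sigmoidal network thus has exponent exactly $1/2$ on every nonzero Schwartz function.
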